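# Recursive Backstepping Temporal Difference Learning and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference (TD) learning can be stabilized by designing a linear O.D.E. and then sampling it, as in the backstepping TD (BTD) of Lim and Lee. A design tuned to the smallest singular value $\sigma_A$ of the TD matrix converges at an exponential rate of order $\sigma_A$, but $\sigma_A$ is rarely known. We determine, up to absolute constants, how much speed must be lost when only a lower bound $\sigma\le\sigma_A$ is available. Every single time-scale linear design with $m$ weight vectors loses, on some problem, a factor of order
$$m\,\sigma^{-1/(2m-2)}\ \text{ for } 2\le m\le \ln(1/\sigma),\qquad \ln(1/\sigma)\ \text{ for all larger } m.$$
A new algorithm, obtained by applying backstepping recursively, attains this bound for every $m$. In comparison, BTD loses at least order $1/\sigma$, and no tuning of any linear two-vector design loses less than order $\sigma^{-1/2}$.

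## 1 Introduction

TD-learning (Sutton, 1988) is the basic tool for policy evaluation, yet with off-policy data and linear function approximation it can diverge (Baird, 1995). The usual remedy adds a second weight vector. This leads to GTD, GTD2 and TDC (Sutton et al., 2008; 2009), single time-scale TDC (Maei, 2011), and TDRC and TDC++ (Ghiassian et al., 2020).

Lim and Lee (2023) turned the construction of such algorithms into a control problem. They choose an O.D.E. whose coefficients can be sampled, stabilize it by backstepping, and read off the algorithm. Their guarantees concern convergence alone, which leaves open how fast the products of this procedure can be.

The difficulty is that the designer does not know the smallest singular value $\sigma_A$ of the TD matrix. If the second vector has damping $c$, the rate is of order $\min\{c,\sigma_A^2/c\}$. This is of order $\sigma_A$ only when $c$ happens to be close to $\sigma_A$. We call the worst ratio of $\sigma_A$ to the achieved rate, over all problems with $\sigma_A\ge\sigma$, the *price* of the design. Our contributions are as follows.

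- We construct recursive backstepping TD (RBTD), which uses $m$ weight vectors and one step-size. It converges on every problem with a nonsingular TD matrix, and its price is at most $24m\,\sigma^{-1/(2m-2)}$.
- We prove a waterbed inequality: speed at one scale of $\sigma_A$ has to be paid for at the others. It forces a price of order $\ln(1/\sigma)$ for any number of vectors, even with time-varying gains.
- We prove that RBTD has the optimal price among all single time-scale linear designs, up to a constant independent of both $m$ and $\sigma$ (Theorem 4.2).

| Design | Order of the price |
|---|---|
| GTD2, and BTD with any $\eta$ | at least $\sigma^{-1}$ |
| best design with 2 vectors | $\sigma^{-1/2}$ |
| best design with 3 vectors | $\sigma^{-1/4}$ |
| best design with $m\le\ln(1/\sigma)$ vectors | $m\,\sigma^{-1/(2m-2)}$ |
| best design with any number of vectors | $\ln(1/\sigma)$ |

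We close with the nearest earlier work. For bilinear saddle-point problems with known spectral bounds, the optimal rate is linear in the smallest singular value (Azizian et al., 2020; Ibrahim et al., 2020). The use of complex analysis for such bounds is classical (Eiermann and Niethammer, 1983). In convex minimization, Arjevani and Shamir (2016) give a lower bound against acceleration by oblivious methods that have no information on strong convexity. Roulet and d'Aspremont (2017) recover acceleration up to logarithms by searching over restart schedules, and Kuruzov et al. (2026) study the question for subspace methods, whose coefficients depend on the data. Arjevani et al. (2016) obtain a memory-dependent root of the condition number in a different model, where the Hessian is known. Lucas et al. (2019) propose several momentum vectors with different damping for robustness. To our knowledge, the trade-off between memory and unknown conditioning has not been determined before.

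Two ideas in our proofs come from mathematical physics. The couplings $\sqrt j$ and the Lyapunov function with a cross term are borrowed from Hermite expansions and hypocoercivity in kinetic theory (Villani, 2009; Achleitner et al., 2016). Heller et al. (2023) bound the damping of one analytic mode by a real-part inequality. Lemma 4.2 is an estimate of that kind for a whole cluster of modes, with constants independent of its size.

## 2 Preliminaries

### 2.1 Off-policy temporal difference learning

Fix a discount factor $\gamma\in[1/2,1)$. A *problem* consists of a finite Markov decision process, a target policy $\pi$, a behavior policy $\mu$ covering $\pi$, and features $\phi(s)\in\mathbb R^n$ with $\|\phi(s)\|\le1$. The samples $(s_k,a_k,r_k,s_k')$ are i.i.d., with $s_k$ drawn from the stationary distribution of $\mu$ and $a_k\sim\mu(\cdot|s_k)$. Write $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s'_k)$, $\rho_k=\pi(a_k|s_k)/\mu(a_k|s_k)$, and
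$$A_k=\rho_k\phi_k(\phi_k-\gamma\phi_k')^\top,\qquad C_k=\phi_k\phi_k^\top,\qquad b_k=\rho_kr_k\phi_k .$$
Their means are $A$, $C$ and $b$, so that $\|A\|\le2$ and $\|C\|\le1$. All norms are Euclidean or spectral. We assume $\sigma_A:=\sigma_{\min}(A)>0$, and the goal is the TD fixed point $\xi^*=A^{-1}b$. The TD-error is $\delta_k(\xi)=r_k+\gamma\phi_k'^\top\xi-\phi_k^\top\xi$.

### 2.2 Linear designs and their price

**Definition 2.1.** A *design with $m$ weight vectors* consists of $g,h\in\mathbb R^m$ and $G_0,\dots,G_3\in\mathbb R^{m\times m}$ with $\|G_i\|\le1$. On a given problem it runs
$$\dot w_t=Mw_t+g\otimes b,\qquad \xi_t=(h^\top\otimes I)w_t,\qquad w_0=0,\tag{1}$$
where
$$M=G_0\otimes I+G_1\otimes C+G_2\otimes A+G_3\otimes A^\top .$$
Its *rate* on the problem is $\nu=-\limsup_{t\to\infty}t^{-1}\ln\|\xi_t-\xi^*\|$.

The bound on $G_i$ fixes the unit of time, since a common factor can be moved into the step-size. After this rescaling, GTD, GTD2, TDRC and all the linear algorithms of Lim and Lee (2023) are designs with $m=2$, for all constant values of their parameters. The rate involves only the output, so slow internal modes that do not affect $\xi_t$ are not penalized.

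**Definition 2.2.** The *price* of a design at level $\sigma$ is the infimum of all $R>0$ such that $\nu\ge\sigma_A/R$ on every problem with $\sigma_A\ge\sigma$. We write $R_m(\sigma)$ for the infimum of the price over designs with at most $m$ vectors. The design may depend on $\sigma$ and $\gamma$.

Remark 4.1 shows that the benchmark $\sigma_A$ is, up to constants, the best rate that a designer who knew $\sigma_A$ as a lower bound could guarantee.

### 2.3 Stochastic approximation

The algorithm associated with (1) is
$$w_{k+1}=w_k+\alpha_k(M_kw_k+g\otimes b_k),\qquad \xi_k=(h^\top\otimes I)w_k,\tag{2}$$
where $M_k$ is $M$ with $A_k,C_k$ in place of $A,C$. The step-sizes are positive and deterministic, and satisfy
$$\tau_k:=\sum_{i<k}\alpha_i\to\infty,\qquad S:=\sum_{i}\alpha_i^2<\infty.\tag{3}$$
The next lemma shows that every bound on the rate of the O.D.E. is also a bound for the algorithm.

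**Lemma 2.1.** *If (3) holds, $\alpha_k<1/6$ and $w_0=0$, then $\limsup_k\tau_k^{-1}\ln\|\mathbb E\xi_k-\xi^*\|=-\nu$.*

The proof is in Appendix A.2.

### 2.4 Backstepping

Backstepping appends an integrator to a stable system, adds the squared new error variable to the Lyapunov function, and chooses the new input to cancel the resulting cross term. Repeating this step produces a closed loop with a skew-symmetric tridiagonal part and a diagonal damping part (Krstić et al., 1995). BTD with parameter $\eta$ is a two-vector instance. In the coordinates $\lambda$ and $z=\xi-\eta\lambda$, it reads
$$\dot z_t=A^\top\lambda_t,\qquad \dot\lambda_t=b-Az_t-C\lambda_t,\qquad \xi_t=z_t+\eta\lambda_t .\tag{4}$$
The case $\eta=0$ is GTD2.

## 3 Designing TD-learning through recursive backstepping

One damping coefficient serves one scale of singular values. We therefore continue the recursion and give each new vector its own scale. Fix $m\ge2$ and $\sigma\in(0,1)$, and set
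$$q=\sigma^{-1/(2m-2)},\qquad c_j=\sigma q^{2j-1},\qquad \kappa_j=\sqrt{\frac{j}{4m}}\qquad(1\le j\le m-1).$$
Put $c_0=\kappa_0=\kappa_m=0$. Note that $c_1=\sigma q$ and $c_{m-1}=1/q$. Let $B^j=A^\top$ for even $j$ and $B^j=A$ for odd $j$. The RBTD dynamics is
$$\dot w^j=B^j\big(\kappa_{j+1}w^{j+1}-\kappa_jw^{j-1}\big)-c_jw^j+\mathbf 1_{\{j=1\}}\kappa_1b,\qquad 0\le j\le m-1,\tag{5}$$
with output $\xi=w^0$. Each $w^{j+1}$ enters the equation of $w^j$ as an input, and the term $-\kappa_{j+1}B^{j+1}w^j$ is the backstepping cancellation.

Since $\kappa_j\le1/2$ and $c_j\le1$, (5) satisfies Definition 2.1. Its equilibrium is $w^*=(\xi^*,0,\dots,0)$.

**Lemma 3.1.** *Let*
$$\nu_0=\frac{\sigma_A}{24mq}\min\Big\{1,\frac{\sigma_A}{\sigma}\Big\}.$$
*On every problem there is a quadratic form $V$ with $\frac12\|e\|^2\le V(e)\le\frac32\|e\|^2$ such that $\frac{d}{dt}V(w_t-w^*)\le-2\nu_0V(w_t-w^*)$ along every solution of (5). Hence*
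$$\|w_t-w^*\|\le\sqrt3\,e^{-\nu_0t}\|w_0-w^*\|,$$
*and the price of RBTD at level $\sigma$ is at most $24m\,\sigma^{-1/(2m-2)}$.*

*Proof sketch.* The singular value decomposition splits (5) into chains $y\in\mathbb R^m$, one for each singular value $\theta$. The backstepping function $\|y\|^2$ is only nonincreasing, so we add a multiple of $\sum_j\kappa_jy_{j-1}y_j$. Because $\kappa_j^2$ is linear in $j$, the derivative of this sum contains $-\theta\|y\|^2/(4m)$. Because the $c_j$ are geometric, the damping absorbs the other terms at the cost of a single factor $q$. The full proof is in Appendix A.3.

The algorithm RBTD is (2) applied to (5). Since $A_k$ has rank at most one, an update costs $O(mn)$ time and memory.

**Theorem 3.1.** *Under (3), RBTD satisfies $\xi_k\to\xi^*$ with probability one, on every problem and from every initial point. Moreover, with $\bar\rho=\mathbb E\rho_k^2$ and $\bar\delta=\mathbb E[\rho_k^2\delta_k(\xi^*)^2]$,*
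$$\mathbb E\|\xi_k-\xi^*\|^2\le e^{54\bar\rho S}\Big(3e^{-2\nu_0\tau_k}\|w_0-w^*\|^2+6\bar\delta\sum_{i<k}\alpha_i^2e^{-2\nu_0(\tau_k-\tau_{i+1})}\Big).$$

The proof is in Appendix A.4.

**Remark 3.1.** Convergence does not require $\sigma_A\ge\sigma$. A wrong guess of $\sigma$ affects only the rate.

## 4 Limits of linear TD designs

Throughout this section $\theta_0=1/40$, $\ 0<\sigma\le10^{-4}$, and $E=\{\theta\in\mathbb R:\sigma\le|\theta|\le\theta_0\}$.

### 4.1 A two-state family

Take two states with scalar features $\phi(1)=1/4$ and $\phi(2)=1$. There are two actions, and action $i$ leads to state $i$. In both states, $\mu$ chooses action 2 with probability $1/16$, and $\pi$ chooses it with probability $\pi_2$. The reward is $\phi(s)-\gamma\phi(s')$. Then
$$C=\frac{31}{256},\qquad A=b=\frac{31}{256}-\frac{19\gamma}{64}\cdot\frac{1+3\pi_2}{4}.$$
We have $A\ge12/256$ at $\pi_2=0$ and $A\le-7/256$ at $\pi_2=1$. Thus for every $\theta\in E$ there is a problem $\mathcal P_\theta$ with $A=b=\theta$ and $\xi^*=1$. These problems are benign: $\rho_k\le16$, the value function is exactly representable, and $\bar\delta=0$. We write $\nu(\theta)$ for the rate of a design on $\mathcal P_\theta$.

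**Example 4.1.** On $\mathcal P_\theta$, the output of (4) has Laplace transform
$$\frac{\theta(\theta+\eta p)}{p\,(p^2+Cp+\theta^2)}.$$
For $\theta=\pm\sigma$ the quadratic has the same root in $[-2\sigma^2/C,0)$, and the numerator cannot cancel it for both signs. Normalizing the gains can only slow BTD down. Hence its price is at least $C/(2\sigma)$, for every $\eta$.

### 4.2 A waterbed inequality

The first bound plays the role of Bode's (1945) sensitivity integral. It says that the efficiency $\nu(\theta)/|\theta|$ has bounded total mass on the logarithmic scale.

**Theorem 4.1.** *Every design with $\nu(\theta)\ge0$ on $E$ satisfies*
$$\int_{\sigma\le|\theta|\le1/80}\frac{\nu(\theta)}{\theta^2}\,d\theta\le320\pi .$$
*Consequently, every design has price at least $\ln(1/(80\sigma))/(160\pi)$. Both statements remain true when $G_i,g,h$ are bounded, piecewise continuous functions of time with $\|G_i(t)\|\le1$.*

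The proof is in Appendix A.5.

**Remark 4.1.** By Theorem 4.1, no design guarantees a rate above $320\pi\sigma$ on all problems with $\sigma_A\ge\sigma$. The design $\dot\xi=A^\top\lambda$, $\dot\lambda=b-A\xi-\sigma\lambda$ guarantees $\sigma/2$, since all its eigenvalues have real part $-\sigma/2$. This justifies the benchmark in Definition 2.2.

### 4.3 Counting weight vectors

We now show that each weight vector can serve only one scale. Fix a design with $m\ge2$ vectors and a finite $R$ such that
$$\nu(\theta)\ge|\theta|/R\qquad\text{for all }\theta\in E.\tag{6}$$
Let $K=360$. The first step extracts the modes that are visible in the output.

**Lemma 4.1.** *There is a polynomial $\chi(p,z)$ of total degree $d$, with $1\le d\le m$, which is monic of degree $d$ in $p$ and has the following properties.*

1. *$\chi(0,0)=0$.*
2. *Its top homogeneous part $\chi_d$ satisfies $\chi_d(1,u)\ne0$ for $|u|<1/2$.*
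3. *If $\theta\in E$ and $\chi(p,\theta)=0$, then $\operatorname{Re}p\le-|\theta|/R$.*
4. *If $z\in\mathbb C$ and $\chi(p,z)=0$, then $\operatorname{Re}p\le K(|z|+\sigma)$.*

The proof is in Appendix A.6. Let $0,p_1,\dots,p_{d-1}$ be the roots of $\chi(\cdot,0)$, with multiplicity. The numbers $\ell_j=|4K\sigma-p_j|$ are positive by property 4, and we regard them as the scales built into the design. For $t>0$ define
$$W(t)=\sum_{j=1}^{d-1}\min\Big\{\frac{\ell_j}{t},\frac{t}{\ell_j}\Big\}^{1/2},\qquad k(t)=1+\#\{j:\ell_j<t\}.$$
Thus $W(t)$ is small when $t$ is far from every built-in scale.

**Lemma 4.2.** *For all $t\in[8K\sigma,8K\theta_0]$,*
$$(24W(t))^2\ge\min\Big\{\frac14,\frac{k(t)}{16KR}\Big\}.$$

*Proof sketch.* Suppose $W(t)$ is small. Harnack's inequality then shows that $k(t)$ slow modes stay separated from the others at $\theta=\pm t/(8K)$. Their sum is a nonnegative constant plus a linear function of $\theta$, up to an error $O(tW(t)^2)$. The linear term cannot help for both signs of $\theta$, so the error has to supply the damping of all $k(t)$ modes. The full proof is in Appendix A.7.

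There are at most $m-1$ built-in scales, and by Lemma 4.2 they must cover the whole range of $t$. This gives the following bound, proved in Appendix A.8.

**Lemma 4.3.** *Under (6), $\ \max\{4m,16KR\}\ge\dfrac{m}{7000}\,(\theta_0/\sigma)^{1/(2m-2)}$.*

### 4.4 Optimality of recursive backstepping

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\ 0<\sigma\le10^{-4}$, and $\bar m=\min\{m,\lceil\ln(1/\sigma)\rceil\}$. Then*
$$c\,\bar m\,\sigma^{-1/(2\bar m-2)}\ \le\ R_m(\sigma)\ \le\ 24\,\bar m\,\sigma^{-1/(2\bar m-2)} .$$

*Proof.* The upper bound is Lemma 3.1 with $\bar m$ vectors.

For the lower bound, let $L=\ln(1/\sigma)$. Theorem 4.1 gives $R_m(\sigma)\ge L/(320\pi)$. Since $\bar m\le2L$, this proves the claim whenever $\sigma^{-1/(2\bar m-2)}\le2\cdot10^5$. That case includes $\bar m=\lceil L\rceil$, where the power is at most $e$.

In the remaining case $\bar m=m$. Since $\theta_0^{1/2}\ge1/7$,
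$$(\theta_0/\sigma)^{1/(2m-2)}\ge\tfrac17\,\sigma^{-1/(2m-2)}>28000 .$$
The right side of Lemma 4.3 therefore exceeds $4m$, and so $16KR\ge m\,\sigma^{-1/(2m-2)}/49000$. Designs with fewer than $m$ vectors are covered by padding with zeros. ∎

**Remark 4.2.** By Theorem 4.2, a price of $O(L)$ is attainable exactly when $m=\Omega(L)$. This is the memory that a single time-scale design needs in order to match the best time-varying design.

Indeed, with time-varying gains two vectors attain the bound of Theorem 4.1. For a singular value $\theta$, the flow $\dot y_0=\theta y_1$, $\dot y_1=-\theta y_0-cy_1$ is nonexpansive for all $c\ge0$. The form $y_0^2+y_1^2+(c/\theta)y_0y_1$ decays exactly as $e^{-ct}$, so for $c\in[\theta/2,\theta]$ the flow has norm at most $\sqrt3e^{-\theta t/4}$. Cycling $c$ through the $O(L)$ powers of two in $[\sigma/2,1]$, for time $8/\sigma$ each, gives a rate $\Omega(\theta/L)$.

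## 5 Conclusion

We have determined the optimal trade-off between the number of weight vectors and the price of unknown conditioning for single time-scale linear TD designs, and have shown that recursive backstepping attains it. The lower bounds concern the decay of the O.D.E. and of the bias, and their constants have not been optimized. They do not address the variance term in Theorem 3.1, or nonlinear designs such as the ReLU variant of TDC++ of Lim and Lee (2023). Both are natural next questions.

## A Appendix

### A.1 Technical details

We use the following standard facts. The first three can be found in Ransford (1995).

**(F1) Harmonic measure.** Let $\Omega$ be a bounded simply connected domain containing $0$, and let $\omega$ be its harmonic measure at $0$. If $u$ is subharmonic near $\overline\Omega$, then $u(0)\le\int u\,d\omega$. Harmonic measure is conformally invariant. For the complement of $[-T,T]$, seen from $\infty$, it equals $dx/(\pi\sqrt{T^2-x^2})$.

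**(F2) Vesentini's theorem.** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

**(F3) Harnack's inequality.** A nonnegative harmonic function $f$ on $|u|<r$ satisfies $f(u)\le3f(0)$ for $|u|\le r/2$.

**(F4) Robbins and Siegmund (1971).** Suppose nonnegative adapted sequences satisfy $\mathbb E[V_{k+1}|\mathcal F_k]\le(1+x_k)V_k+y_k-Z_k$ with $\sum_k(x_k+y_k)<\infty$. Then, almost surely, $V_k$ converges and $\sum_kZ_k<\infty$.

### A.2 Proof of Lemma 2.1

Append a constant coordinate $1$ to $w$. Then (1) becomes a homogeneous system with a matrix $\hat M$, whose eigenvalues have modulus at most $6$, and $\xi-\xi^*$ becomes a linear function $\hat H\hat w$ of the state. By the Jordan form, there are vectors $u_{p,l}$, indexed by eigenvalues $p$ and finitely many $l\ge0$, such that
$$\hat HF(\hat M)\hat w_0=\sum_{p,l}u_{p,l}F^{(l)}(p)\qquad\text{for every entire }F.$$
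The choice $F(p)=e^{tp}$ gives $\xi_t-\xi^*$. By independence of the samples, $F_k(p)=\prod_{i<k}(1+\alpha_ip)$ gives $\mathbb E\xi_k-\xi^*$.

Since $S<\infty$, the functions $e^{-\tau_kp}F_k(p)$ converge locally uniformly to an entire function $F_\infty$. Its only zeros are the points $-1/\alpha_i$, which are not eigenvalues. Hence $F_k^{(l)}(p)=\tau_k^le^{\tau_kp}(F_\infty(p)+o(1))$.

If all $u_{p,l}$ vanish, both errors are identically zero. Otherwise, among the nonzero terms let $x$ be the largest value of $\operatorname{Re}p$, and let $l$ be the largest order that occurs with $\operatorname{Re}p=x$. Then
$$\xi_t-\xi^*=t^le^{xt}\big(T_1(t)+o(1)\big),\qquad \mathbb E\xi_k-\xi^*=\tau_k^le^{x\tau_k}\big(T_2(\tau_k)+o(1)\big),$$
where $T_1,T_2$ are nonzero trigonometric sums. Such a sum is bounded, is Lipschitz, and has positive mean square. Since $\tau_{k+1}-\tau_k\to0$, neither $T_1(t)$ nor $T_2(\tau_k)$ tends to zero. Both exponents therefore equal $x$. ∎

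### A.3 Proof of Lemma 3.1

Expand the even blocks of $w-w^*$ in the right singular vectors of $A$, and the odd blocks in the left singular vectors. This change of variables is orthogonal. For each singular value $\theta\in[\sigma_A,2]$ it gives
$$\dot y_j=\theta(\kappa_{j+1}y_{j+1}-\kappa_jy_{j-1})-c_jy_j,\qquad 0\le j\le m-1 .$$
Define
$$D=\sum_{j=1}^{m-1}c_jy_j^2,\qquad Y=\sum_{j=1}^{m-1}\kappa_jy_{j-1}y_j,\qquad Q=q\max\{1,\sigma/\theta\}\ge1 .$$
Then $\frac d{dt}\|y\|^2=-2D$ and $|Y|\le\frac12\|y\|^2$.

In $\dot Y$, the terms $\theta(\kappa_j\kappa_{j+1}y_{j-1}y_{j+1}-\kappa_{j-1}\kappa_jy_{j-2}y_j)$ telescope to zero. The other terms containing $\theta$ add up to $\theta\sum_j\kappa_j^2(y_j^2-y_{j-1}^2)$. Using $\kappa_j^2=j/(4m)$, we obtain
$$\dot Y=-\frac{\theta}{4m}\|y\|^2+\frac\theta4y_{m-1}^2-\sum_{j=1}^{m-1}\kappa_j(c_{j-1}+c_j)y_{j-1}y_j .$$
We bound the terms after the first as follows.

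- Since $\theta\le2$ and $c_{m-1}=1/q$, we have $\frac\theta4y_{m-1}^2\le\frac Q2c_{m-1}y_{m-1}^2$.
- For $j\ge2$ we have $\kappa_j(c_{j-1}+c_j)\le c_j=q\sqrt{c_{j-1}c_j}$. So the $j$-th summand has modulus at most $\frac Q2(c_{j-1}y_{j-1}^2+c_jy_j^2)$.
- For $j=1$, Young's inequality and $c_1=\sigma q$ give
$$\kappa_1c_1|y_0y_1|\le\frac{\theta}{8m}y_0^2+\frac{c_1^2}{2\theta}y_1^2\le\frac\theta{8m}y_0^2+\frac Q2c_1y_1^2 .$$

Each $c_jy_j^2$ occurs exactly twice in these bounds. Therefore $\dot Y\le-\frac{\theta}{8m}\|y\|^2+QD$.

The form $V_\theta=\|y\|^2+Y/Q$ lies between $\frac12\|y\|^2$ and $\frac32\|y\|^2$, and
$$\dot V_\theta\le-D-\frac{\theta}{8mQ}\|y\|^2\le-\frac{\theta}{12mQ}V_\theta .$$
Since $\theta/Q$ increases with $\theta$, we have $\theta/(12mQ)\ge2\nu_0$. Summing $V_\theta$ over the singular values gives $V$. ∎

### A.4 Proof of Theorem 3.1

The error $e_k=w_k-w^*$ satisfies $e_{k+1}=e_k+\alpha_k(M_ke_k+\zeta_k)$, where the only nonzero block of $\zeta_k$ is $\kappa_1\rho_k\delta_k(\xi^*)\phi_k$. Thus $\mathbb E\zeta_k=0$ and $\mathbb E\|\zeta_k\|^2\le\bar\delta$. Also $\|M_k\|\le1+\|A_k\|\le1+2\rho_k$, so $\mathbb E\|M_k\|^2\le9\bar\rho$.

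Let $V_k=V(e_k)$. Lemma 3.1 gives
$$\begin{aligned}\mathbb E[V_{k+1}|\mathcal F_k]&\le(1-2\nu_0\alpha_k)V_k+\tfrac32\alpha_k^2\big(18\bar\rho\|e_k\|^2+2\bar\delta\big)\\&\le(1-2\nu_0\alpha_k+54\bar\rho\alpha_k^2)V_k+3\bar\delta\alpha_k^2 .\end{aligned}$$
Taking expectations, using $1+x\le e^x$ and iterating proves the stated bound. By (F4), almost surely $V_k$ converges and $\sum_k\alpha_kV_k<\infty$. Since $\sum_k\alpha_k=\infty$, the limit is zero. ∎

### A.5 Proof of Theorem 4.1

On $\mathcal P_\theta$ the design is $\dot w=M(\theta)w+\theta g$, where
$$M(z)=G_0+\tfrac{31}{256}G_1+zN,\qquad N=G_2+G_3,\qquad \|M(z)\|\le2+2|z| .\tag{7}$$
Solve this equation with a complex parameter $z$ in place of $\theta$, and let $e_t(z)=h^\top w_t-1$. This function is entire in $z$, with $e_t(0)=-1$ and $|e_t(z)|\le\mathrm{const}\cdot e^{3t}$ for $|z|\le\theta_0$. These facts also hold for time-varying coefficients.

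Let $\Omega=\{|z|<\theta_0\}\setminus E$, and let $\omega$ be its harmonic measure at $0$. By (F1), $0\le\int t^{-1}\ln|e_t|\,d\omega$. The integrands are uniformly bounded above for $t\ge1$, so the reverse Fatou lemma yields
$$\int_E\nu\,d\omega\le3\,\omega(\{|z|=\theta_0\}).\tag{8}$$

The map $J(z)=1/z+z/\theta_0^2$ takes $\Omega$ conformally onto the complement of $[-T,T]$ in the Riemann sphere, where $T=J(\sigma)$. It sends $0$ to $\infty$, the circle onto $[-2/\theta_0,2/\theta_0]$, and $E$ bijectively onto $\{2/\theta_0\le|x|\le T\}$. By (F1),
$$\omega(\{|z|=\theta_0\})=\frac2\pi\arcsin\frac{2}{\theta_0T}\le\frac2{\theta_0T}.$$
On $E$, the density of $\omega$ is at least $|J'(\theta)|/(\pi T)$. For $|\theta|\le\theta_0/2$ this is at least $3/(4\pi T\theta^2)$. Substituting into (8) bounds the integral in the theorem by $8\pi/\theta_0=320\pi$.

Finally, if $\nu(\theta)\ge|\theta|/R$ on $E$, the integral is at least $(2/R)\ln(1/(80\sigma))$. ∎

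### A.6 Proof of Lemma 4.1

With $M(z)$ as in (7), write
$$H(p,z)=h^\top(pI-M(z))^{-1}g=\frac{f(p,z)}{\chi(p,z)}$$
with $f,\chi$ coprime in $\mathbb C[p,z]$. Then $\chi$ divides $\det(pI-M(z))$. Let $d\le m$ be its total degree. The top part $\chi_d$ divides $\det(pI-zN)$, so it contains the monomial $p^d$, whose coefficient we normalize to one. Property 2 follows from $\|N\|\le2$.

Coprime polynomials in two variables have finitely many common zeros. So for all but finitely many $\theta\in E$, every root of $\chi(\cdot,\theta)$ is a pole of $H(\cdot,\theta)$. The Laplace transform of $e_t(\theta)$ is $(\theta H(p,\theta)-1)/p$, and by (6) it is holomorphic on $\operatorname{Re}p>-|\theta|/R$. Hence, for these $\theta$, the polynomial $\chi(\cdot,\theta)$ has no root in that half-plane, and $\theta H(0,\theta)=1$.

Continuity of the roots gives property 3 on all of $E$. The identity $\chi(0,\theta)=\theta f(0,\theta)$ holds for infinitely many $\theta$, and therefore for all. This gives property 1 and $d\ge1$.

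For property 4, let $a(z)$ be the largest real part of a root of $\chi(\cdot,z)$. This function is continuous. It is subharmonic by (F2), applied to the exponential of the companion matrix. Moreover $a(z)\le2+2|z|$, which proves property 4 for $|z|\ge\theta_0$.

On the domain $\Omega$ of Appendix A.5, consider
$$\Phi(z)=\frac{\operatorname{Re}z^2}{\theta_0^2}+\frac2{\theta_0}\operatorname{Re}\sqrt{\sigma^2-z^2},$$
with the principal square root. It is harmonic on $\Omega$, continuous on $\overline\Omega$, and nonnegative on $E$. We also have
$$\big(\operatorname{Re}\sqrt{\sigma^2-z^2}\big)^2=\tfrac12\big(|\sigma^2-z^2|+\sigma^2-\operatorname{Re}z^2\big)\ge(\operatorname{Im}z)^2 .$$
Thus $\Phi(\theta_0e^{i\varphi})\ge\cos2\varphi+2|\sin\varphi|\ge1$. Since $a\le0$ on $E$ and $a\le3$ on the circle, the maximum principle gives
$$a(z)\le3\Phi(z)\le\frac9{\theta_0}(|z|+\sigma)=K(|z|+\sigma)\qquad\text{for }|z|\le\theta_0 .\qquad∎$$

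### A.7 Proof of Lemma 4.2

Fix $t$, and write $k=k(t)$, $\ \varepsilon=(24W(t))^2$ and $\beta=4K\sigma$. We may assume $\varepsilon<1/4$, and must show that $\varepsilon\ge k/(16KR)$.

**Step 1. Along the lines $z=up$, the roots lie in a sector.** By properties 1 and 2, for $|u|<1/(2K)$ we can factor
$$\chi(p,up)=\chi_d(1,u)\;p\prod_{j=1}^{d-1}\big(p-p_j(u)\big),\tag{9}$$
where the multiset $\{p_j(u)\}$ depends continuously on $u$ and equals $\{p_j\}$ at $u=0$.

Put $v_j(u)=\beta-p_j(u)$, so that $|v_j(0)|=\ell_j$. Property 4 gives $\operatorname{Re}p_j(u)\le\frac12|p_j(u)|+K\sigma$. Hence
$$\operatorname{Re}v_j\ge\beta-\tfrac12(|v_j|+\beta)-K\sigma=K\sigma-\tfrac12|v_j| .$$
It follows that $v_j\neq0$ and $|\arg v_j|<2\pi/3$.

**Step 2. The gap at scale $t$ persists.** On this sector define
$$\psi(v)=\Big(\sqrt{v/t}+\sqrt{t/v}\Big)^{-1},\qquad n(v)=\min\{|v|/t,\ t/|v|\}^{1/2}.$$
Both square roots lie in the convex sector $|\arg|<\pi/3$, in which the real part is at least half the modulus. Their sum lies in the same sector and has modulus between $1/(2n(v))$ and $2/n(v)$. Therefore $\psi$ is holomorphic, and
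$$n(v)/4\le\operatorname{Re}\psi(v)\le2n(v).$$

The symmetric sum $\sum_j\psi(v_j(u))$ is holomorphic in $u$, by the residue formula for sums over roots. Applying (F3) to its real part gives $\sum_jn(v_j(u))\le24W(t)$ for $|u|\le1/(4K)$. Squaring, we obtain
$$\sum_j\min\Big\{\frac{|v_j(u)|}{t},\frac t{|v_j(u)|}\Big\}\le\varepsilon<\frac14\qquad\text{for }|u|\le\frac1{4K}.\tag{10}$$

In particular, no $v_j(u)$ has modulus $t$ on this closed disc, or on a slightly larger one. Exactly $k-1$ of them are *small*, meaning $|v_j|<t$, and the others are *large*. The function
$$\Pi(u)=\chi_d(1,u)\prod_{\text{large}}v_j(u)$$
is holomorphic and has no zeros there. So $\Pi(u)=\exp\sum_{l\ge0}b_lu^l$ for some coefficients $b_l$, with uniform convergence on $|u|\le1/(4K)$.

**Step 3. The sum of the slow roots.** Let $\theta=\pm t/(8K)$. Both values lie in $E$. Let $\Gamma$ be the circle $|p-\beta|=t$. Since $t\ge2\beta$, it encloses $0$, and $|p|\ge t/2$ on it. Thus $u=\theta/p$ satisfies $|u|\le1/(4K)$ for $p\in\Gamma$.

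Substituting this $u$ into (9) gives, on $\Gamma$,
$$\chi(p,\theta)=p\,(p-\beta)^{k-1}e^{\Lambda(p)},\qquad \Lambda(p)=\sum_{l\ge0}b_l(\theta/p)^l+\Psi(p),$$
where
$$\Psi(p)=\sum_{\text{small}}\log\Big(1+\frac{v_j(\theta/p)}{p-\beta}\Big)+\sum_{\text{large}}\log\Big(1+\frac{p-\beta}{v_j(\theta/p)}\Big).$$
The logarithms are principal, and each sum is symmetric in its group of roots. Hence $\Lambda$ is single-valued and smooth on $\Gamma$. By (10), $|\Psi|\le2\varepsilon$.

By the argument principle, $\chi(\cdot,\theta)$ has exactly $k$ roots inside $\Gamma$. Integrating by parts, their sum is
$$\Sigma(\theta)=\frac1{2\pi i}\oint_\Gamma p\,\frac{\partial_p\chi}{\chi}\,dp=(k-1)\beta-\frac1{2\pi i}\oint_\Gamma\Lambda\,dp .$$
Only the term $l=1$ of the series contributes to the last integral, so
$$\big|\Sigma(\theta)-(k-1)\beta+b_1\theta\big|\le2t\varepsilon .$$

The coefficient $b_1$ does not depend on the sign of $\theta$. Adding the two signs and using property 3,
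$$-\frac{2k|\theta|}{R}\ \ge\ \operatorname{Re}\big(\Sigma(\theta)+\Sigma(-\theta)\big)\ \ge\ -4t\varepsilon=-32K|\theta|\varepsilon .$$
Hence $\varepsilon\ge k/(16KR)$. ∎

### A.8 Proof of Lemma 4.3

Let $\Delta=\max\{4m,16KR\}$. Since $k(t)\le m$, Lemma 4.2 gives
$$W(t)\ge\frac1{24}\sqrt{k(t)/\Delta}\qquad\text{for }t\in[8K\sigma,8K\theta_0].\tag{11}$$
In particular $d\ge2$.

Pass to the variable $x=\ln t$, and put $x_j=\ln\ell_j$. Then $W=\sum_je^{-|x-x_j|/2}$, so
$$\int_{\mathbb R}W\,dx=4(d-1)\le2(2m-2).$$
Inequality (11) holds on an $x$-interval $X$ of length $\ln(\theta_0/\sigma)$.

The points $x_j$ cut the line into $d$ open intervals, some possibly empty. On the $k$-th interval we have $k(t)=k$ and $W=W_-+W_+$, where $W_\pm$ is a nonnegative multiple of $e^{\pm x/2}$. On the first interval $W_-=0$, and on the last $W_+=0$.

Split each of the other intervals in two, according to which of $W_\pm$ is larger, and intersect all the pieces with $X$. After adding empty pieces if $d<m$, we have $2m-2$ intervals. Their lengths $l_i$ sum to $\ln(\theta_0/\sigma)$, and their indices $k_i$ form the list $1,2,2,\dots,m-1,m-1,m$.

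On the $i$-th piece, one of $W_\pm$ is everywhere at least $\sqrt{k_i/\Delta}/48$. Being an exponential with exponent $\pm1/2$, it has integral at least $\sqrt{k_i/\Delta}\,(e^{l_i/2}-1)/24$ over that piece. Summing over the pieces and using $k_i\le m\le\Delta$ gives
$$\frac1{2m-2}\sum_i\sqrt{k_i}\,e^{l_i/2}\le48\sqrt\Delta+\sqrt m\le49\sqrt\Delta .$$

The geometric mean of the $k_i$ is at least $((m-1)!)^{1/(m-1)}\ge m/e$. The inequality of arithmetic and geometric means now yields
$$\frac me\,(\theta_0/\sigma)^{1/(2m-2)}\le49^2\Delta .$$
Since $49^2e<7000$, the lemma follows. ∎
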